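# Competitive Absolute Loss Bounds for Prediction using Linear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction of a real sequence from its own past, with the absolute loss. We give an algorithm whose total error on every sequence is at most $2+72U$ times that of the best linear filter whose coefficients have 1-norm at most $U$. There is no additive term, and the length of the sequence, its magnitude and the order of the filter are unrestricted. No algorithm has a ratio below $1+U$. For bounded sequences, with an additive constant allowed, the best ratio is $1$ when $U\le1$ and $1+\Theta(\sqrt{U^2-1})$ when $U>1$.

## 1 Introduction

In on-line linear prediction, a learner is shown a vector $x_t\in\mathbf R^d$, guesses a number $\hat y_t$, and is then told the correct value $y_t$. After $m$ such trials, its loss $\sum_t|\hat y_t-y_t|$ is compared with the loss $L^*$ of the best linear function in some class.

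Long [16] considered the class $\mathrm{LIN}(\infty,1,d)$, in which inputs have $\infty$-norm at most 1 and coefficient vectors have 1-norm at most 1. He bounded the learner's loss by $L^*+O(\sqrt{m\log d}+\log d)$. He also recorded a question of Vazirani: do the quadratic loss bounds of Littlestone, Long and Warmuth [15] have counterparts for the absolute loss? Those bounds have the form $O(L^*+\log d)$ and do not involve $m$. For arbitrary inputs no bound of that form is possible with the absolute loss, since the learner can be made to lose $\Omega(\sqrt d)$ when $L^*=0$.

However, the inputs are not arbitrary in the application that motivated [16]. A lossless image coder predicts each pixel from pixels that it has already coded, so the components of $x_t$ are earlier values $y_s$. In raster order, with wrap-around at the borders, each neighbor of a pixel lies at a fixed lag. The predictors to be matched are therefore the *linear filters* $\sum_{i\ge1}c_iy_{t-i}$.

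We show that this structure gives more than Vazirani asked for. Let $L^*$ be the least loss of a filter, of any order, with $\sum_i|c_i|\le U$. Our main result is an algorithm that, given only $U$, achieves

$$\sum_{t=1}^m|\hat y_t-y_t|\le(2+72U)\,L^* \tag{1}$$

on every real sequence and for every $m$. The factor cannot be less than $1+U$. The sequence may grow exponentially, and the filter may have as many coefficients as there are trials. For example, (1) applies to any stable time-invariant observer of a linear dynamical system, started from the zero state, whatever the dimension of the system.

We next ask when the factor can be brought down to 1. For sequences in $[-1,1]$ and $U\ge1$, we prove

$$\sum_{t=1}^m|\hat y_t-y_t|\le\left(1+84\sqrt{U^2-1}\right)L^*+O\left((1+L^*)^{5/6}\right). \tag{2}$$

For $U=1$ and filters of order $d$, an algorithm taking $O(d)$ time per trial achieves

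$$\sum_{t=1}^m|\hat y_t-y_t|\le L^*+O\left(\sqrt{L^*\log 2d}+\log 2d\right). \tag{3}$$

This is Long's bound with $m$ replaced by $L^*$. His normalization $U=1$ turns out to be a threshold. For every $U>1$, a factor of $1+\sqrt{U^2-1}/6$ is necessary on bounded sequences, even if an additive term $o(L^*)+o(\sqrt d)$ is allowed. We also extend (1) to sequences with several channels, and to the quadratic loss.

The proof of (1) has two parts. The first is an inequality for arbitrary inputs (Theorem 1). The algorithm fits the past data by least absolute deviations with randomly tilted losses, and predicts with a trimmed mean of the fits. We show that its errors, each discounted by the leverage of the current input, sum to at most the best regularized loss. The second part (Lemma 6) is that, for a sequence predicted from its own past, any filter of small norm that has fit well so far certifies that the next input has small leverage.

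Theorem 1 also shows that the optimal noise-free loss for $\mathrm{LIN}(\infty,1,d)$ is $\Theta(\sqrt d)$. The best earlier bound known to us is $O(\sqrt{d\log d})$; see Shen, Panigrahi and Roy [23].

Absolute loss bounds that do not involve $m$ go back to Bernstein [3] and to Klasner and Simon [14]. Recent ones are due to Cosson et al. [8] and Sakaue [22]. These results allow arbitrary inputs, and so depend polynomially on $d$. Work on worst-case prediction with filters [24, 2, 10, 17, 20] bounds the difference between the two losses by a quantity that grows with $m$. We know of no earlier purely multiplicative bound for filters of unrestricted order.

Several of our tools are borrowed.

- Random perturbation of the leader, analyzed through the stability of the noise under shifts, is from [13, 1]. Our measure of progress is related to the mean width used in [4].
- Data-dependent linear perturbations of the least absolute deviations objective appear in the resampling method of [21].
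- The quadratic counterpart of Theorem 1 is a known identity for ridge regression [25]. The benefit of measuring inputs and coefficients in non-dual norms is studied in [5].
- The shift structure behind Lemma 6 is familiar from shift-register synthesis [19] and fast recursive least squares [7]. Convolving a filter with itself to control a norm is an idea from [12].
- The update used for (3) is from [6, 9].

We have not optimized the constants, and we do not know the best exponent in (2). The algorithm for (1) and (2) is much slower than that for (3), since its implementation solves linear programs on each trial.

## 2 Definitions

In the *standard model*, on trial $t$ an algorithm $A$ receives $x_t\in\mathbf R^d$, outputs $\hat y_t\in\mathbf R$, and receives $y_t\in\mathbf R$. For a coefficient vector $c$, put

$$r_t(c)=y_t-c\cdot x_t,\qquad L_t(c)=\sum_{s\le t}|r_s(c)|,\qquad L_t(A)=\sum_{s\le t}|\hat y_s-y_s|.$$

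The *sequence model* is the case $x_t=(y_{t-1},y_{t-2},\dots)$, where $y_s=0$ for $s\le0$. Here $c=(c_1,c_2,\dots)$ is called a *filter*. It has *order* $d$ if $c_i=0$ for all $i>d$. Define $\mathrm{FILT}(q,U)$ to be the set of filters with $\|c\|_q\le U$, and put

$$\Lambda_t=\min_{c\in\mathrm{FILT}(1,U)}L_t(c).$$

Only $c_1,\dots,c_{t-1}$ affect $L_t(c)$, so $\Lambda_t$ is the value of a finite linear program. It is nondecreasing in $t$.

We associate with $c$ and $y$ the formal power series $C=\sum_ic_iz^i$ and $Y=\sum_ty_tz^t$. The residuals $r_t(c)$ are the coefficients of $(1-C)Y$. The norm of a series is the norm of its coefficient sequence. We have $\|PQ\|_1\le\|P\|_1\|Q\|_1$, also when all three series are truncated at the same degree.

Write $a_+=\max(a,0)$, and let $\mathbf e_i$ be the $i$th unit vector. Suppose $u$ is a real random variable and $0\le\delta<1/2$. Let $u^\delta$ be the quantile of $u$ at a level drawn uniformly from $(\delta,1-\delta)$. Then $\mathbf Eu^\delta$ is the *$\delta$-trimmed mean* of $u$. For all real $r$,

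$$\begin{aligned}(1-2\delta)\Pr(u^\delta\le r)&\le(\Pr(u\le r)-\delta)_+,\\ (1-2\delta)\Pr(u^\delta> r)&\le(\Pr(u> r)-\delta)_+.\end{aligned}\tag{4}$$

## 3 Learning $\mathrm{LIN}(\infty,1,d)$

In this section the inputs are arbitrary. We first describe how to predict from a list of examples $S=((z_1,a_1),\dots,(z_n,a_n))$ whose inputs $z_j$ span $\mathbf R^d$.

Let $Q=(-1,1)^n$. For $g\in Q$, define

$$P_g(c)=\sum_{j=1}^n\Big(|a_j-c\cdot z_j|+g_j(a_j-c\cdot z_j)\Big).$$

Each summand is nonnegative, and $P_g(c)\to\infty$ as $\|c\|_2\to\infty$. Let $c(g)$ be the lexicographically least minimizer of $P_g$. We draw $g$ from the density $\prod_j\cos^2(\pi g_j/2)$ on $Q$.

Given a new input $x$, define its *leverage* by

$$\kappa=\min\Big\{\|v\|_2: x=\sum_jv_jz_j\Big\}.$$

Set $\eta=1/(1+4\pi\kappa)$ and $\delta=\pi\eta\kappa<1/4$. The *prediction from $S$ at $x$* is the $\delta$-trimmed mean of $u(g)=c(g)\cdot x$. It is a deterministic function of $S$ and $x$.

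Algorithm $A_{\rm trim}$ uses parameters $0<\lambda_1\le\lambda_2\le\cdots$, each of which may depend on earlier trials. On trial $t$ it forms the list

$$S_t=\big((\lambda_t\mathbf e_1,0),\dots,(\lambda_t\mathbf e_d,0),(x_1,y_1),\dots,(x_{t-1},y_{t-1})\big)$$

and outputs the prediction from $S_t$ at $x_t$. Let $\kappa_t$ be the corresponding leverage.

**Theorem 1** *For every sequence of trials, every $m$ and every $c\in\mathbf R^d$, algorithm $A_{\rm trim}$ satisfies*

$$\sum_{t=1}^m\frac{|\hat y_t-y_t|}{1+8\pi\kappa_t}\le L_m(c)+\lambda_m\|c\|_1.$$

The density $\cos^2(\pi s/2)$ is the classical minimizer of Fisher information on $[-1,1]$ (see [11]). We need the following standard estimate, in which $n$ does not appear.

**Lemma 2** *For every $v\in\mathbf R^n$ and measurable $E\subseteq\mathbf R^n$,*

$$|\Pr(g+v\in E)-\Pr(g\in E)|\le\frac\pi2\|v\|_2.$$

**Proof:** The density $q$ of $g$, extended by zero, is continuously differentiable on $\mathbf R^n$. The left side is therefore at most

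$$\frac12\int|q(h-v)-q(h)|\,dh\le\frac12\int|v\cdot\nabla q|=\frac\pi2\,\mathbf E\Big|\sum_jv_j\tan(\pi g_j/2)\Big|.$$

The variables $\tan(\pi g_j/2)$ are independent, with mean 0 and second moment $\int_{-1}^1\sin^2(\pi s/2)\,ds=1$. The Cauchy–Schwarz inequality gives the result. □

Our measure of progress is $\Phi(S)=\mathbf E\min_cP_g(c)$. The next lemma shows that every error forces it to increase.

**Lemma 3** *Let $\hat y$ be the prediction from $S$ at $x$, let $y\in\mathbf R$, and let $S'$ be $S$ with $(x,y)$ appended. Then*

$$\Phi(S')-\Phi(S)\ge\frac{|\hat y-y|}{1+8\pi\kappa}.$$

**Proof:** Write $x=\sum_jv_jz_j$ with $\|v\|_2=\kappa$. Let $\gamma\in(-1,1)$ be the random tilt of the new example. Then $\Phi(S')-\Phi(S)=\mathbf ED$, where

$$D=\min_c\Big(P_g(c)+|y-c\cdot x|+\gamma(y-c\cdot x)\Big)-\min_cP_g(c)\ \ge\ 0.$$

Suppose $|s-\gamma|\le1$ and $g+sv\in Q$. The function $P_g(c)+s(y-c\cdot x)$ differs from $P_{g+sv}(c)$ by a constant, so it is minimized by $c(g+sv)$. Since $|r|+\gamma r\ge sr$ for all $r$,

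$$D\ge P_g(c(g+sv))+s\big(y-u(g+sv)\big)-\min_cP_g(c)\ge s\big(y-u(g+sv)\big).\tag{5}$$

We use (5) with $s_1=\eta(1+\gamma)>0$ and with $s_2=-\eta(1-\gamma)<0$. Both are within 1 of $\gamma$.

Suppose both $g+s_1v$ and $g+s_2v$ lie in $Q$. Then $c(g+s_iv)$ minimizes $P_g(c)-s_i\,c\cdot x$ for $i=1,2$. Adding the two optimality inequalities gives $u(g+s_1v)\ge u(g+s_2v)$, so at most one of the two lower bounds from (5) is positive. Hence, in all cases,

$$D\ge s_1\big(y-u(g+s_1v)\big)_++|s_2|\big(u(g+s_2v)-y\big)_+,\tag{6}$$

where a term is read as 0 if the argument of $u$ is outside $Q$.

Fix $\gamma$. Since $s_1\le2\eta$, Lemma 2 shows that a shift by $s_1v$ changes probabilities by at most $\delta$. Using (4),

$$\begin{aligned}\mathbf E_g\big(y-u(g+s_1v)\big)_+&=\int_{-\infty}^y\Pr\big(g+s_1v\in Q,\ u(g+s_1v)\le r\big)\,dr\\&\ge\int_{-\infty}^y\big(\Pr(u(g)\le r)-\delta\big)_+\,dr\\&\ge(1-2\delta)\,\mathbf E(y-u^\delta)_+.\end{aligned}$$

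In the same way, $\mathbf E_g(u(g+s_2v)-y)_+\ge(1-2\delta)\mathbf E(u^\delta-y)_+$.

Now average (6) over $\gamma$. Since $\mathbf Es_1=\mathbf E|s_2|=\eta$ and $\hat y=\mathbf Eu^\delta$,

$$\mathbf ED\ge\eta(1-2\delta)\,\mathbf E|u^\delta-y|\ge\eta(1-2\delta)|\hat y-y|.$$

Finally, $\eta(1-2\delta)=(1+2\pi\kappa)/(1+4\pi\kappa)^2\ge1/(1+8\pi\kappa)$. □

**Proof (of Theorem 1):** Let $\Phi_t(\lambda)$ be the value of $\Phi$ on the examples $(\lambda\mathbf e_i,0)$ together with the first $t$ trials. Each of the former contributes a term $\lambda(|c_i|-g_ic_i)\ge0$ to $P_g$, so $\Phi_t(\lambda)$ is nondecreasing in $\lambda$. Put $\lambda_0=\lambda_1$. By Lemma 3, the $t$th summand in the theorem is at most

$$\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)\le\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_{t-1}).$$

Since $\Phi_0=0$, the sum is at most $\Phi_m(\lambda_m)$. Since $\mathbf Eg=0$, for any fixed $c$ we have $\Phi_m(\lambda_m)\le\mathbf EP_g(c)=L_m(c)+\lambda_m\|c\|_1$. □

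The trimmed mean can be replaced by a sampled one. Choose $\epsilon\in(0,1/4)$ and $\beta\in(0,1)$. On trial $t$, draw $\lceil\ln(4t^2/\beta)/(2\epsilon^2)\rceil$ fresh copies of $g$, and compute each $u(g)$ by linear programming. Output the $(\delta+\epsilon)$-trimmed mean of their empirical distribution.

The empirical distribution function of $N$ samples is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2N\epsilon^2}$ [18]. So, with probability at least $1-\beta$, on every trial the trimmed empirical variable satisfies (4) with $1-2\delta-2\epsilon\ge(1-4\epsilon)(1-2\delta)$ on the left. On that event, all of our bounds for $A_{\rm trim}$ hold with an extra factor $1/(1-4\epsilon)$.

**Corollary 4** *There is an algorithm $A$ such that $L_m(A)\le2L_m(c)+16\pi\sqrt d$ whenever $\|c\|_1\le1$ and all $\|x_t\|_\infty\le1$. Under the same constraints, every algorithm can be made to lose $\sqrt{d/2}$ while $L_m(c)=0$.*

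**Proof:** Take $\lambda_t=8\pi\sqrt d$. Then $\kappa_t\le\|x_t\|_2/\lambda_t\le1/(8\pi)$, and Theorem 1 gives the upper bound.

For the lower bound, let $n$ be the largest power of 2 not exceeding $d$. Present the rows of an $n\times n$ Hadamard matrix, padded with zeros, with independent random labels $\pm1/\sqrt n$. The expected loss is at least $\sqrt n$. The labels are fit exactly by a vector $c$ supported on $n$ coordinates with $\|c\|_2=1/\sqrt n$, and so $\|c\|_1\le1$. □

## 4 Learning $\mathrm{FILT}(1,U)$

We now turn to the sequence model. To analyze $m$ trials, we regard $A_{\rm trim}$ as running with $d=m$. On trial $t$, a coordinate $i\ge t$ occurs only in the example $(\lambda_t\mathbf e_i,0)$ and has no effect on the prediction. The algorithm therefore does not need to know $m$.

Choose $U>0$. Algorithm $A_U$ predicts 0 until it has seen a nonzero value. After that it runs $A_{\rm trim}$ with $\lambda_t=\Lambda_{t-1}/U$.

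**Theorem 5** *For every real sequence and every $m$,* $L_m(A_U)\le(2+72U)\Lambda_m$.

The following lemma is the only step that uses the form of the inputs.

**Lemma 6** *In the sequence model, for every filter $b$ and every $t$,*

$$\kappa_t^2\le\|b\|_2^2+\frac1{\lambda_t^2}\sum_{s<t}r_s(b)^2.$$

**Proof:** The $i$th coordinate of $x_t-\sum_{j=1}^{t-1}b_jx_{t-j}$ is $y_{t-i}-\sum_jb_jy_{t-i-j}$. This equals $r_{t-i}(b)$ if $i<t$, and 0 otherwise. Thus

$$x_t=\sum_{j=1}^{t-1}b_j\,x_{t-j}+\sum_{i=1}^{t-1}\frac{r_{t-i}(b)}{\lambda_t}\,(\lambda_t\mathbf e_i).$$

This expresses $x_t$ as a combination of the inputs in $S_t$, with coefficients of the required length. □

**Proof (of Theorem 5):** Leading zeros cost nothing to $A_U$ or to any filter, so assume $y_1\ne0$. Then $\Lambda_t\ge|y_1|>0$ for all $t\ge1$. Since $x_1=0$, algorithm $A_{\rm trim}$ has $\hat y_1=0$ and $\kappa_1=0$ for any $\lambda_1$. We take $\lambda_1=\Lambda_1/U$ in the analysis.

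For $t\ge2$, apply Lemma 6 to a filter $b$ that attains $\Lambda_{t-1}$. The 2-norm is at most the 1-norm, so

$$\kappa_t^2\le U^2+\Lambda_{t-1}^2/\lambda_t^2=2U^2.$$

Now apply Theorem 1 to a filter that attains $\Lambda_m$. Since $\lambda_mU\le\Lambda_m$,

$$L_m(A_U)\le(1+8\sqrt2\,\pi U)\cdot2\Lambda_m\le(2+72U)\Lambda_m.\qquad\square$$

This proves (1). The matching lower bound holds for every choice of the coefficient magnitudes.

**Proposition 7** *Let $c$ be a filter and let $A$ be any algorithm, possibly randomized. For each $m$ there are a sequence and a filter $c'$ with $|c_i'|=|c_i|$ for all $i$, such that $L_m(c')=1$ and $\mathbf EL_m(A)\ge1+\sum_{i<m}|c_i|$.*

**Proof:** Choose $y_1=\pm1$ and $c_i'=\pm c_i$ with independent uniform signs. Put $y_t=c'\cdot x_t$ for $t\ge2$, so that $L_m(c')=1$. The value $y_{t+1}$ is $c_t'y_1$ plus a function of $y_1,c_1',\dots,c_{t-1}'$, and the sign of $c_t'$ does not affect $y_1,\dots,y_t$. The expected error is thus at least 1 on trial 1, and at least $|c_t|$ on trial $t+1$. Some choice of signs does at least as well as the average. □

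Consequently, for any class of filters closed under changes of sign of the coefficients, the best ratio is $\Theta(1+\sup\|c\|_1)$. In particular, no finite ratio is possible for $\mathrm{FILT}(q,U)$ with $q>1$.

The algorithm must be told some bound $U$. Suppose a deterministic algorithm has a finite ratio $R$ against the filter $(U,0,0,\dots)$, where $U>1$. On the sequence $y_t=U^{t-1}$, each of its errors is at most $R$. If $y_m$ is changed to 0, it loses at least $U^{m-1}-R$, while the zero filter loses less than $U^{m-1}/(U-1)$. Its ratio against the zero filter is therefore at least $U-1$. So no algorithm has a finite ratio against every filter.

## 5 Learning $\mathrm{FILT}(1,U)$ on bounded sequences

Throughout this section, $y_t\in[-1,1]$. For $1\le U\le2$, let $A_U'$ be $A_{\rm trim}$ with $\lambda_t=(1+\Lambda_{t-1})^{5/6}$. For $U>2$, let $A_U'=A_U$. The case $U<1$ is covered by $A_1'$.

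**Theorem 8** *For $U\ge1$,*

$$L_m(A_U')\le\left(1+84\sqrt{U^2-1}\right)\Lambda_m+O\left((1+\Lambda_m)^{5/6}\right),$$

*where the implied constant is absolute.*

To make the leverage small, we need a filter that fits well and has small 2-norm. We obtain one by averaging the powers of a good filter.

**Lemma 9** *Suppose $U\ge1$, $\|c\|_1\le U$, and $n$ is a positive integer with $n(U-1)\le1$. Then there is a filter $b$ with $\|b\|_2^2\le9/n$ and $\sum_{s\le t}r_s(b)^2\le12nL_t(c)$ for all $t$.*

**Proof:** Let $b$ have the series $B=\frac1n\sum_{j=1}^nC^j$. Since $U^n\le3$, we have $\|b\|_1\le3$.

Let $\bar C=\sum_i|c_i|z^i/U$, and let $h_i$ be the coefficient of $z^i$ in $\sum_{j\ge0}\bar C^j$. Then $h_0=1$, and $h_i=\sum_{l=1}^i|c_l|h_{i-l}/U$ for $i\ge1$. By induction, $h_i\le1$. Hence $|b_i|\le U^nh_i/n\le3/n$, and $\|b\|_2^2\le\|b\|_\infty\|b\|_1\le9/n$.

Next,

$$(1-B)Y=\Big(\frac1n\sum_{j=1}^n\sum_{l=0}^{j-1}C^l\Big)(1-C)Y,$$

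and the first factor has 1-norm at most $3n$. So $L_t(b)\le3nL_t(c)$. Since $|r_s(b)|\le1+\|b\|_1\le4$, the second claim follows. □

**Proof (of Theorem 8):** For $U>2$ we have $2+72U\le1+84\sqrt{U^2-1}$, so Theorem 5 suffices. Assume $U\le2$, and put $M_t=1+\Lambda_{t-1}$.

Apply Lemma 9 to a filter attaining $\Lambda_{t-1}$, with $n=\lfloor\min(1/(U-1),M_t^{1/3})\rfloor$, where $1/0=\infty$. Lemma 6 gives

$$\kappa_t^2\le\frac9n+\frac{12nM_t}{M_t^{5/3}}\le18(U-1)+30M_t^{-1/3}.$$

Hence $\kappa_t\le3\sqrt{U^2-1}+6M_t^{-1/6}$.

Let $\Delta_t=|\hat y_t-y_t|/(1+8\pi\kappa_t)$ and $T_t=\sum_{s\le t}\Delta_s$. Then

$$L_m(A_U')\le\left(1+24\pi\sqrt{U^2-1}\right)T_m+48\pi\sum_t\Delta_tM_t^{-1/6}.$$

By Theorem 1, $T_t\le\Lambda_t+2M_t^{5/6}$. This is at most $5M_t$, because $\Lambda_t\le\Lambda_{t-1}+3$. Therefore

$$\sum_t\Delta_tM_t^{-1/6}\le5^{1/6}\int_0^{T_m}s^{-1/6}\,ds\le2T_m^{5/6}.$$

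Substituting $T_m\le\Lambda_m+2(1+\Lambda_m)^{5/6}$ proves the theorem. □

For $U=1$ and filters of order $d$, there is a faster algorithm with a better dependence on the loss of the filter. Let $K=\ln(2d+1)$. Define $f_{t,0}=0$, and $f_{t,\pm i}=\pm y_{t-i}$ for $1\le i\le d$.

Algorithm $A_{\rm prod}$ works in phases $k=0,1,\dots$. Phase $k$ ends after the first trial on which $L_t(A_{\rm prod})\ge4^kK$. Each phase starts from the uniform distribution $w$ on $\{-d,\dots,d\}$. With $\eta_k=2^{-k-2}$, the algorithm predicts and updates by

$$\hat y_t=\sum_jw_{t,j}f_{t,j},\qquad w_{t+1,j}=w_{t,j}\big(1+\eta_k\,\mathrm{sign}(y_t-\hat y_t)(f_{t,j}-\hat y_t)\big).$$

The update keeps $w$ a probability vector.

**Theorem 10** *For every filter $c$ of order $d$ with $\|c\|_1\le1$,*

$$L_m(A_{\rm prod})\le L_m(c)+O\left(\sqrt{KL_m(c)}+K\right).$$

Represent $c$ by the distribution $p_{\pm i}=(\pm c_i)_+$, $p_0=1-\|c\|_1$, so that $\sum_jp_jf_{t,j}=c\cdot x_t$. The next lemma says that the values averaged by a good filter must be close to one another.

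**Lemma 11** *For every $t$,* $\ \sum_{s\le t}\sum_jp_j(f_{s,j}-\hat y_s)^2\le4L_t(c)+2L_t(A_{\rm prod})$.

**Proof:** We have $\sum_{s\le t}\sum_jp_jf_{s,j}^2=\sum_i|c_i|\sum_{s\le t}y_{s-i}^2\le\sum_{s\le t}y_s^2$. The left side of the lemma is therefore at most

$$\sum_{s\le t}\Big(y_s^2-(c\cdot x_s)^2+(c\cdot x_s-\hat y_s)^2\Big).$$

The numbers $y_s$, $c\cdot x_s$ and $\hat y_s$ lie in $[-1,1]$. Hence $y_s^2-(c\cdot x_s)^2\le2|r_s(c)|$ and $(c\cdot x_s-\hat y_s)^2\le2|r_s(c)|+2|y_s-\hat y_s|$. □

**Proof (of Theorem 10):** Write $A=A_{\rm prod}$ and $\sigma_s=\mathrm{sign}(y_s-\hat y_s)$. Let $I$ be the set of trials in phase $k$, and let $t$ be its last trial. We regard the final phase as ending at $m$. No weight exceeds 1, and $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. So for each $j$,

$$\sum_{s\in I}\sigma_s(f_{s,j}-\hat y_s)\le\frac K{\eta_k}+\eta_k\sum_{s\in I}(f_{s,j}-\hat y_s)^2.$$

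Average this under $p$, and note that $\sigma_s(c\cdot x_s-\hat y_s)\ge|\hat y_s-y_s|-|r_s(c)|$. By Lemma 11,

$$\sum_{s\in I}\big(|\hat y_s-y_s|-|r_s(c)|\big)\le\frac K{\eta_k}+\eta_k\big(4L_t(c)+2L_t(A)\big).\tag{7}$$

Let $t_0$ be the last end of a phase at which $L_{t_0}(A)\le L_{t_0}(c)$, or 0 if there is none. At the end $t$ of any later phase $k$, we have $L_t(c)<L_t(A)\le4^kK+2\le3\cdot4^kK$. The right side of (7) is then at most $8.5\cdot2^kK$.

If the last phase is $k^*$, then either $k^*=0$ or $L_m(A)\ge4^{k^*-1}K$. Summing over the phases after $t_0$,

$$L_m(A)-L_m(c)\le17\cdot2^{k^*}K\le17K+34\sqrt{KL_m(A)}.$$

Solving for $L_m(A)$ gives the theorem. □

This bound is tight for each $d$. On independent random signs, every algorithm has expected loss at least $m$, while the best filter of the form $\pm\mathbf e_i$ loses $m-\max_{i\le d}|\sum_ty_ty_{t-i}|$. By the martingale central limit theorem, these $d$ sums, divided by $\sqrt m$, tend to independent standard normal variables. So the expected difference is $\Omega(\sqrt{mK})$ for large $m$.

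We now show that a leading factor of 1 becomes impossible as soon as $U>1$, and that the factor in Theorem 8 has the right form.

**Proposition 12** *Fix $U>1$, and let $R=1+\sqrt{U^2-1}/6$. For every sufficiently large prime $d$ and every algorithm $A$, possibly randomized, there are a sequence in $[-1,1]$ of length $m=O(d\log d)$ and a filter $c\in\mathrm{FILT}(1,U)$ of order $d$ such that*

$$L_m(c)=O(\sqrt d)\qquad\text{and}\qquad\mathbf EL_m(A)\ge R\,L_m(c)+\Omega(\sqrt d).$$

*The implied constants depend only on $U$.*

**Proof:** Most of the filter's norm will be used to amplify a tiny periodic pattern whose shifts are orthogonal. The rest will be used to fit random signs.

For $V\in(1,U)$ and a positive integer $N$, put

$$W=\frac V{V-1},\qquad W_N=\sum_{j=0}^{N-1}V^{-j},\qquad G=\mathbf E\Big|\sum_{j=0}^{N-1}\pm V^{-j}\Big|,$$

with independent uniform signs. We first choose $V$, $N$ and $\alpha\in(0,U-V]$ so that

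$$W_N>R\big((1+\alpha N)W-G\big).\tag{8}$$

Jensen's inequality gives $G\ge1$. Comparing second and fourth moments gives $G\ge(\sum_{j<N}V^{-2j}/3)^{1/2}$. As $V\to U$ and $N\to\infty$, both $W$ and $W_N$ tend to $W^*=U/(U-1)$, and the larger of the two lower bounds tends to $G^*=\max\big(1,U/\sqrt{3(U^2-1)}\big)$.

If $U\ge2$, then $R<U=W^*/(W^*-1)$. If $U\le2$, then

$$\frac{G^*}{W^*}\ge\frac{\sqrt{U^2-1}}{\sqrt3\,(U+1)}>R-1,$$

and $R(2-R)\le1$. In both cases $W^*>R(W^*-G^*)$. So (8) holds for suitable $V$ and $N$, and then small enough $\alpha$.

Next we define the sequence. Let $\chi$ be the Legendre symbol modulo $d$, and put $\psi_t=\chi(t)+d^{-1/2}$. Over a period, $\sum_t\chi(t)=0$, and $\sum_t\chi(t)\chi(t+i)=-1$ when $d\nmid i$. Hence the $d$ cyclic shifts of $\psi$ are orthogonal, and each has length $\sqrt d$. Set

$$m=d\,(N+1+\lceil\log_Vd\rceil),\qquad\omega_t=V^{(t-m)/d},\qquad\sigma=\frac{\alpha}{V\sqrt d}.$$

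Let $\xi_t$ be independent uniform signs on the last $Nd$ trials, and let $\xi_t=0$ before then. Define

$$\Xi_t=\sum_{j\ge0}\xi_{t-jd},\qquad y_t=\omega_t(\psi_t+\sigma\Xi_t)\qquad(1\le t\le m).$$

Since $|\Xi_t|\le N$, we have $|y_t|\le3\omega_t\le3$ for large $d$. We divide the sequence by 3 at the end.

For $t>d$ we have $y_t=Vy_{t-d}+\sigma\omega_t\xi_t$. Let $Z=\sum_{t=m-d+1}^m\omega_t$, which lies between $d/V$ and $d$. Each $\xi_t$ is independent of the earlier trials, so

$$\mathbf EL_m(A)\ge\sigma ZW_N.\tag{9}$$

Now we define the filter. Let $s_t\in\{-1,1\}$ be the sign of the sum of $\omega_{t'}\xi_{t'}$ over all $t'\le m$ with $t'\equiv t\pmod d$, breaking ties toward 1. By orthogonality, there is a $\theta\in\mathbf R^d$ with $\sum_{i=1}^d\theta_i\psi_{t-i}=\sigma s_t$ for all $t$, and $\|\theta\|_2=\sigma$. Thus $\|\theta\|_1\le\alpha/V$. Put

$$c=V\mathbf e_d+\sum_{i=1}^dV^{i/d}\theta_i\mathbf e_i,$$

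so that $\|c\|_1\le V+\alpha\le U$.

For $t>d$,

$$r_t(c)=\sigma\omega_t\Big(\xi_t-s_t-\sum_i\theta_i\Xi_{t-i}\Big),$$

and so $|r_t(c)|\le\sigma\omega_t(1-\xi_ts_t+\alpha N)$. The first $d$ trials cost $c$ at most $3(1+U)$ in total, since $\omega_d\le1/d$. Also, $\sum_t\omega_t\le ZW$ and $\mathbf E\sum_t\omega_t\xi_ts_t=ZG$. It follows that $L_m(c)=O(\sqrt d)$ for every choice of signs, and that

$$\mathbf EL_m(c)\le3(1+U)+\sigma Z\big((1+\alpha N)W-G\big).$$

Since $\sigma Z\ge\alpha\sqrt d/V^2$, combining this with (8) and (9) gives $\mathbf E\big(L_m(A)-RL_m(c)\big)=\Omega(\sqrt d)$. Some choice of signs does at least as well as the average. □

## 6 Learning with several channels, and with the quadratic loss

Suppose now that $y_t\in\mathbf R^k$, as for a color image, and that absolute errors are summed over the $k$ channels. The input $x_t$ lists all coordinates of $y_{t-1},y_{t-2},\dots$. A filter consists of $k$ coefficient vectors, one for each channel, each of 1-norm at most $U$. Let $\Lambda_t$ be the least loss of such a filter on the first $t$ trials.

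Algorithm $A_{U,k}$ runs one copy of $A_{\rm trim}$ for each channel, all with $\lambda_t=\Lambda_{t-1}/(kU)$. The first trials are treated as in Section 4.

**Theorem 13** *For every sequence in $\mathbf R^k$,*

$$L_m(A_{U,k})\le\big(2+72kU(1+U)^{k-1}\big)\Lambda_m.$$

*No algorithm has a ratio below $1+U+\dots+U^k$.*

**Proof:** Put $H=kU(1+U)^{k-1}$. A filter attaining $\Lambda_{t-1}$ is a $k\times k$ matrix $C$ of power series without constant terms. Define a scalar filter $b$ by $1-B=\det(I-C)$.

Each row of $I-C$ has total 1-norm at most $1+U$. Expanding the determinant gives $\|b\|_1\le(1+U)^k-1\le H$. Each column of $\mathrm{adj}(I-C)$ consists of the signed minors formed from $k-1$ fixed rows. Its total 1-norm is at most the product of the norms of those rows, and so at most $(1+U)^{k-1}$. Since

$$(1-B)Y=\mathrm{adj}(I-C)\,(I-C)Y,$$

the residuals of $b$ on the first $t-1$ trials, over all channels, have 1-norm at most $(1+U)^{k-1}\Lambda_{t-1}=H\lambda_t$.

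The proof of Lemma 6 applies unchanged to a scalar filter acting on every channel, so $\kappa_t^2\le2H^2$. Summing Theorem 1 over the channels,

$$L_m(A_{U,k})\le(1+8\sqrt2\,\pi H)(\Lambda_m+kU\lambda_m)\le(2+72H)\Lambda_m.$$

For the lower bound, take $y_t=\pm U^{t-1}\mathbf e_t$ for $t\le k$ and $y_{k+1}=\pm U^k\mathbf e_1$, with independent uniform signs. Every algorithm has expected loss at least $1+U+\dots+U^k$. A filter of order 1, equal to $U$ times a signed cyclic permutation matrix, has loss 1. □

Thus the best ratio is $\Theta(U^k)$ for each fixed $k$ and all $U\ge1$.

Finally, we return to one channel and use the quadratic loss. Let $\Gamma_t$ be the least value of $\sum_{s\le t}r_s(c)^2$ over $\mathrm{FILT}(2,U)$. Algorithm $A_{\rm ridge}$ predicts with the least squares fit to $S_t$, where $\lambda_t^2=\Gamma_{t-1}/U^2$. The first trials are again treated as in Section 4.

**Theorem 14** *On every real sequence, $A_{\rm ridge}$ satisfies $\sum_{t\le m}(\hat y_t-y_t)^2\le(2+4U^2)\Gamma_m$. No algorithm has a ratio below $1+U^2$.*

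**Proof:** We have $\kappa_t^2=x_t^\top(\lambda_t^2I+\sum_{s<t}x_sx_s^\top)^{-1}x_t$. Appending $(x_t,y_t)$ to $S_t$ increases the least sum of squared residuals by exactly $(\hat y_t-y_t)^2/(1+\kappa_t^2)$; see [25]. That least sum is nondecreasing in $\lambda_t$. Telescoping as in Theorem 1,

$$\sum_{t\le m}\frac{(\hat y_t-y_t)^2}{1+\kappa_t^2}\le\Gamma_m+\lambda_m^2U^2\le2\Gamma_m.$$

Lemma 6, applied to a filter attaining $\Gamma_{t-1}$, gives $\kappa_t^2\le2U^2$. This proves the upper bound. For the lower bound, take $y_1=\pm1$ and $y_2=\pm U$ with independent uniform signs, so that $\Gamma_2=1$. □
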